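\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\K}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Minimax estimation of quasi-periodic Gaussian processes from three or more periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the between-period correlation and the periodic kernel of a quasi-periodic Gaussian process. The main theorem of Nigam, Srivastava, Marzbanrad and Burke asserts that their estimators are consistent when the period is fixed and the number of periods grows. We give a two stage estimator with finite sample guarantees for every period, every nonzero periodic kernel, every correlation in $[-1,1]$ and every initial block. Three observed periods suffice, whereas two do not. For both parameters, the estimator attains the minimax rate at all sample sizes and the exact minimax constant in the limit. The correlation estimate is uniformly asymptotically normal, even if the number of periods stays fixed while their length grows. We also show that the earlier nonparametric kernel estimator is inconsistent for a large class of kernels, so that a change of estimator is necessary.
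\end{abstract}

\section{Introduction}
Tides, heartbeats and rotating machines produce records in which one cycle resembles the next without repeating it. A model for such a record must describe both the dependence inside a cycle and the persistence between cycles. When sampling is fine, a single cycle may contain more observations than the record contains cycles.

Gaussian process models for these signals include the periodic kernel of \cite{mackay} and the state-space models of \cite{solin}. In \cite{li}, MacKay's kernel is multiplied by a geometric factor between periods, and the circulant structure is used to evaluate the likelihood by the fast Fourier transform (FFT). Nigam, Srivastava, Marzbanrad and Burke \cite{nigam} extended this Quasi-Periodic Gaussian Process (QPGP) to general periodic kernels through a block autoregression. Their Theorem~2 asserts consistency of a two stage estimator for a fixed period. It provides no rate, limit distribution or optimality statement.

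In Fourier coordinates, a QPGP is a collection of autoregressions with a common coefficient and unrelated variances, which are incidental parameters in the sense of \cite{ns}. The closest work on this problem is \cite{crc} and Model~II of \cite{mcc}. They treat stationary parallel series by the marginal likelihood of the normalized series, and \cite{mcc} computes its Fisher information. Our profile criterion has the same form as theirs, and the information $J$ below is McCullagh's formula applied to series started at zero. We add finite sample control of the global optimizer, the treatment of arbitrary initial values, and matching minimax bounds. Among other related results, \cite{sp} gives normal limits, including at the unit root, for panels with equal variances and zero initial values. Finite sample bounds for least squares on one trajectory appear in \cite{sim}, and inference robust to the initial condition of a single autoregression is developed in \cite{alz}.

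In this article, we replace the consistency statement of \cite{nigam} by a minimax theorem with absolute constants. Section~\ref{s2} recalls the model and the earlier estimator. Section~\ref{s3} passes to the frequency domain and shows that the earlier kernel estimator can have the wrong limit. The new estimator and the main theorems are in Section~\ref{s4}. Section~\ref{s5} gives a numerical comparison and Section~\ref{s6} concludes. All proofs are collected in the supplementary material.

With $k$ observed periods of length $p$, our contributions are as follows.
\begin{itemize}
\item An exponential error bound for the conditional maximum likelihood estimator of the correlation, with the kernel ranging over all periodic kernels. It holds for every $k\ge3$ and every $p$.
\item A corrected estimator of the correlation that attains the exact asymptotic minimax constant, with a normal approximation uniform over kernels and initial blocks.
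\item A kernel estimator that attains the exact asymptotic minimax constant in logarithmic Frobenius loss and the minimax rate in logarithmic spectral loss.
\item A counterexample to the kernel assertion of \cite[Theorem~2]{nigam}.
\end{itemize}

\section{Quasi-Periodic Gaussian Processes}\label{s2}
A periodic covariance kernel is an even, non-negative definite function $\kappa$ on $\mathbb Z$ with $\kappa(t+p)=\kappa(t)$. We write $\K=(\kappa(i-j))_{1\le i,j\le p}$.

\begin{definition}[QPGP, after \cite{nigam}]
A QPGP with period $p$, kernel $\kappa$ and between-period correlation $\omega\in[-1,1]$ is a sequence of blocks $\Y_i\in\mathbb R^p$ satisfying
\begin{equation}\label{rec}
\Y_{i+1}=\omega\Y_i+\Z_{i+1},\qquad i\ge1,
\end{equation}
where the $\Z_i$ are independent $N(0,\K)$ vectors, independent of $\Y_1$.
\end{definition}

In \cite{nigam}, $\Y_1$ is centred Gaussian, and the process is called standard if $\Var(\Y_1)=\K/(1-\omega^2)$. We allow any law for $\Y_1$. The period is known and we observe $k$ blocks, that is, $n=kp$ values. An incomplete final block is discarded. We put $m=k-1$ and denote the true parameters by $\omega_0,\kappa_0,\K_0$.

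Estimation in \cite{nigam} is based on the reduced likelihood, which conditions on $\Y_1$:
\begin{equation}\label{lik}
\tilde\ell_n(\omega,\K)=\log\det\K+\frac1m\sum_{i=1}^m(\Y_{i+1}-\omega\Y_i)^\top\K^{-1}(\Y_{i+1}-\omega\Y_i).
\end{equation}
Their Algorithm~1 alternates between generalized least squares for $\omega$ and the unstructured residual covariance for $\K$. This matrix can be inverted only if $k>p$. The final matrix is averaged along its diagonals to give $\bar\kappa(t)$, $|t|<p$, and the kernel estimate is
\begin{equation}\label{old}
\kappa^\dagger(t)=\int_{-\pi}^{\pi}e^{\mathrm it\phi}\max(\bar f(\phi),0)\,d\phi,\qquad
\bar f(\phi)=\frac1{2\pi}\sum_{|t|<p}\bar\kappa(t)e^{-\mathrm it\phi}.
\end{equation}
One more least squares step gives their estimate of $\omega$. Their Theorem~2 asserts that both estimates converge in probability to the true values as $k\to\infty$, with $p$, $|\omega_0|<1$ and an invertible $\K_0$ held fixed.

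\section{Frequency Domain Model for QPGP}\label{s3}
For $0\le j\le\lfloor p/2\rfloor$, let $\Pi_j$ be the orthogonal projection onto the span of the cosine and sine vectors of frequency $2\pi j/p$. Its rank is $d_j=1$ if $j\in\{0,p/2\}$, and $d_j=2$ otherwise. Since $\K$ is symmetric and circulant,
\begin{equation}\label{spec}
\K=\sum_j\lambda_j\Pi_j,\qquad \kappa(t)=\frac1p\sum_jd_j\lambda_j\cos(2\pi jt/p).
\end{equation}
Periodic covariance kernels correspond exactly to non-negative vectors $(\lambda_j)$. For the true kernel, define
\[
\cS=\{j:\lambda_j>0\},\qquad r=\sum_{j\in\cS}d_j=\operatorname{rank}\K_0,\qquad N_j=d_jm.
\]

Let $f_0(\phi)=(2\pi)^{-1}\sum_{|t|<p}\kappa_0(t)e^{-\mathrm it\phi}$. The proof in \cite{nigam} uses $f_0\ge0$. Proposition~\ref{prop} shows that this inequality can fail, and that kernel consistency then fails with it.

\begin{proposition}\label{prop}
Fix $p$, $|\omega_0|<1$ and an invertible $\K_0$. As $k\to\infty$,
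\[
\kappa^\dagger(0)\xrightarrow{P}\kappa_0(0)+\int_{-\pi}^{\pi}\max(-f_0(\phi),0)\,d\phi .
\]
The integral is positive whenever $\min_j\lambda_j<\kappa_0(0)/2$.
\end{proposition}

For example, take $p=10$ and $\kappa_0(t)=\exp(-\sin^2(\pi t/p))$, the kernel simulated in \cite{nigam}. Jensen's inequality gives $\lambda_0\ge10e^{-1/2}$, and $\tr\K_0=10$. Hence $\min_j\lambda_j\le\frac{10}9(1-e^{-1/2})<\frac12$. The proposition concerns \eqref{old} only. It does not affect the consistency of their estimate of $\omega$, or their variant for parametric kernels.

\section{Estimation strategy}\label{s4}
Put $R_j(\omega)=\sum_{i=1}^m|\Pi_j(\Y_{i+1}-\omega\Y_i)|^2$, where $|\cdot|$ is the Euclidean norm. By \eqref{spec}, the reduced likelihood equals $\sum_j\{d_j\log\lambda_j+R_j(\omega)/(m\lambda_j)\}$. It is minimized over the kernel at $\lambda_j=R_j(\omega)/N_j$. Thus maximum likelihood over all periodic kernels amounts to minimizing $\prod_jR_j(\omega)^{d_j}$, a polynomial in one variable.

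The results are expressed in terms of
\begin{gather*}
\eta(\omega)=1-|\omega|+\frac1m,\qquad \nu(\omega)=rm\,\eta(\omega),\\
V(\omega)=\sum_{i=1}^{m-1}(m-i)\omega^{2i-2},\qquad
J(\omega)=V(\omega)\sum_{j\in\cS}\frac{d_jN_j}{N_j+2}.
\end{gather*}
Here $\nu\ge r$ is an effective sample size. For $k\ge3$ we have $J\asymp rm/\eta$, where $\asymp$ denotes equality up to absolute constant factors.

\subsection{Two stage estimation algorithm}
Stage~I computes the likelihood estimate $\tilde\omega$, whose law depends on the initial block. Stage~II removes this dependence to first order by a one-step correction in the sense of Le Cam (see \cite[Section~5.7]{vdv}). It uses the profile score with the contribution of $\Y_1$ subtracted from the regressor:
\begin{equation}\label{psi}
\Psi(\omega)=\sum_{j\in\cS}\frac{N_j}{R_j(\omega)}\sum_{i=1}^m(\Y_i-\omega^{i-1}\Y_1)^\top\Pi_j(\Y_{i+1}-\omega\Y_i).
\end{equation}
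In Algorithm~\ref{alg}, $[t]_b=\max(-b,\min(t,b))$ and $\gamma_j=\exp(E\log\chi^2_{N_j})$.

\begin{algorithm}[ht]
\caption{Minimax estimation of $\omega$ and $\kappa$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\Y_1,\dots,\Y_k$, with $k\ge3$.
\State \textbf{Stage I:} Compute the quadratics $R_j$ by the FFT.
\State Let $\tilde\omega$ be any minimizer of $\prod_{j:R_j\not\equiv0}R_j(\omega)^{d_j}$ over $[-1,1]$.
\State Set $\hat\cS=\{j:R_j(\tilde\omega)>0\}$, and use it in place of $\cS$ in $r,\nu,J,\Psi$.
\State \textbf{Stage II:} Set $\hat\omega=\tilde\omega+J(\tilde\omega)^{-1/2}\big[J(\tilde\omega)^{-1/2}\Psi(\tilde\omega)\big]_{1+\log\nu(\tilde\omega)}$.
\State Set $\hat\lambda_j=R_j(\tilde\omega)/\gamma_j$, and define $\hat\K$ and $\hat\kappa$ by \eqref{spec}.
\State \textbf{Output:} $\hat\omega$ and $\hat\kappa$.
\end{algorithmic}
\end{algorithm}

The algorithm needs $\mathcal O(n\log 2p)$ operations and the real roots of one polynomial of degree at most $p+1$. Its output $\hat\kappa$ is always a periodic covariance kernel. If $\hat\omega$ falls outside $[-1,1]$, projecting it back can only reduce its error.

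We measure the kernel error by
\[
\cL_2=\sum_{j\in\cS}d_j\log^2(\hat\lambda_j/\lambda_j),\qquad
\cL_\infty=\max_{j\in\cS}|\log(\hat\lambda_j/\lambda_j)|.
\]
For invertible $\K_0$, these are the squared Frobenius norm and the spectral norm of $\log(\K_0^{-1/2}\hat\K\K_0^{-1/2})$. The corresponding benchmarks are
\[
\cR_2=\sum_{j\in\cS}d_j\Var(\log\chi^2_{N_j})\asymp\frac rk,\qquad
\cR_\infty=\sqrt{\frac{\log 2r}{k}}+\frac{\log 2r}{k}.
\]
Finally, with $\K_0^+$ the Moore--Penrose inverse, let
\[
\cI=rV(\omega_0)+\Y_1^\top\K_0^+\Y_1\sum_{i=0}^{m-1}\omega_0^{2i}.
\]
This is the Fisher information for $\omega$ in the frequencies $\cS$, given $\Y_1$, when the kernel is known. Our main result is the following.

\begin{theorem}\label{main}
There are absolute constants $C,c>0$ with the following property. Let $p\ge1$, $k\ge3$ and $\omega_0\in[-1,1]$. Let $\kappa_0$ be any nonzero periodic covariance kernel, and condition on any value of $\Y_1$. Then $\hat\cS=\cS$ almost surely. Moreover, with $\eta,\nu,J$ evaluated at $\omega_0$, the following hold.
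\begin{enumerate}
\item For every $t>0$,
\[
P(|\tilde\omega-\omega_0|\ge t)\le C(1+t^2\cI)^{-c}\exp\Big(-\frac{c\,rm\,t^2}{\eta+t}\Big).
\]
\item With $\Phi$ the standard normal distribution function,
\[
\big|J\,E(\hat\omega-\omega_0)^2-1\big|+\sup_t\Big|P\Big(\sqrt{J(\tilde\omega)}\,(\hat\omega-\omega_0)\le t\Big)-\Phi(t)\Big|\le C\nu^{-c}.
\]
\item The kernel estimate satisfies
\[
E\cL_2\le\big(1+C(rk)^{-c}\big)\cR_2,\qquad E\cL_\infty\le C\cR_\infty .
\]
If $k\ge C$, then also $E\max_t|\hat\kappa(t)-\kappa_0(t)|\le C\kappa_0(0)/\sqrt k$.
\end{enumerate}
\end{theorem}

In particular, both consistency conclusions sought in \cite{nigam} hold for Algorithm~\ref{alg} as $k\to\infty$, however fast $p$ grows. If $\K_0$ is invertible, then $r=p$ and $E(\hat\omega-\omega_0)^2\le C(1-|\omega_0|+1/k)/n$, whatever the condition number. Singular kernels, such as the cosine kernel, are also covered.

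\subsection{Minimax optimality}
Theorem~\ref{lower} shows that the rates above, and the leading constants for $\hat\omega$ and $\cL_2$, cannot be improved. Its infima are over all estimators. Its suprema over $\kappa_0$ are over the kernels with a given support $\cS$.

\begin{theorem}\label{lower}
Let $p\ge1$, $k\ge3$ and $\cS\ne\emptyset$. The following hold with absolute constants $C,c>0$.
\begin{enumerate}
\item Let $U\subset[-1,1]$ be an interval of length $\frac12\eta(\omega_*)\nu(\omega_*)^{-1/3}$ containing $\omega_*$. For $\Y_1=0$,
\[
\inf_{\check\omega}\ \sup_{\omega_0\in U,\ \kappa_0}J(\omega_0)E(\check\omega-\omega_0)^2\ge1-C\nu(\omega_*)^{-1/3}.
\]
\item For any fixed $\Y_1$ and known $\omega_0$, we have $\inf\sup_{\kappa_0}E\cL_2\ge\cR_2$ and $\inf\sup_{\kappa_0}E\cL_\infty\ge c\cR_\infty$.
\end{enumerate}
\end{theorem}

Thus the minimax risk for $\omega$, local in $\omega$ and taken over all kernels with support $\cS$ and all initial blocks, is $(1+o(1))/J$ whenever $\nu\to\infty$. As $r\to\infty$ we have $J\sim\frac{k-1}k\,rV$. So the unknown kernel costs exactly the factor $k/(k-1)$ relative to the Cram\'er--Rao bound $1/(rV)$ at $\Y_1=0$. The minimax risk in $\cL_\infty$ tends to zero if and only if $k/\log 2r\to\infty$. The condition $k\ge3$ is necessary, because for $k=2$ and $\Y_1=0$ the law of the data does not depend on $\omega$.

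For a standard QPGP with known kernel, the Fisher information for $\omega$ is $r\{m/(1-\omega^2)+2\omega^2/(1-\omega^2)^2\}$. Its ratio to $J$ tends to one when $k(1-|\omega|)\to\infty$. In that regime, $\hat\omega$ is therefore efficient in this smaller model as well.

\subsection{Uncertainty quantification}
By part~(2) of Theorem~\ref{main}, the interval $\hat\omega\pm\Phi^{-1}(1-\alpha/2)\,J(\tilde\omega)^{-1/2}$ has coverage within $C\nu^{-c}$ of $1-\alpha$. No resampling is needed. For invertible kernels the coverage error is at most $Cp^{-c}$, uniformly over $k\ge3$ and $\omega_0\in[-1,1]$.

\section{Numerical Comparison}\label{s5}
Table~\ref{tab} compares the first order standard error $J^{-1/2}$ with the root mean squared errors reported in \cite[Table~2]{nigam}. Both estimators reported there use the knowledge that the kernel is in MacKay's family. The last column is calculated from the formula for $J$ and is not a simulation result. It nearly coincides with the error of the parametric maximum likelihood estimator.

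\begin{table}[ht]
\centering
\caption{Errors in estimating $\omega_0=0.5$ with $p=10$.}\label{tab}
\begin{tabular}{rccc}
\toprule
$n$ & Two stage estimator of \cite{nigam} & Parametric MLE & $J^{-1/2}$\\
\midrule
600 & 0.0639 & 0.0366 & 0.0364\\
3000 & 0.0276 & 0.0161 & 0.0159\\
10000 & 0.0148 & 0.0088 & 0.0087\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{s6}
Both parameters of a QPGP can be estimated at the minimax rate from any number $k\ge3$ of periods, with no condition on the period length, the spectrum or the initial block. The leading constant is exact for the correlation as $\nu\to\infty$, and for the kernel in $\cL_2$ as $rk\to\infty$.

The results assume Gaussian innovations and a known period, and the absolute constants have not been optimized. When $k(1-|\omega|)$ is bounded, a stationary initial block carries additional information. We do not claim optimality within the standard subclass in that regime.

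\appendix
\section{Supplementary Material}

\subsection{Notation and elementary bounds}
The constants $C,c>0$ are absolute and may change from line to line. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the spectral, Frobenius and $L^q$ norms. The block $\Y_1$ is fixed, $m\ge2$, and $\eta,\nu,V,J$ without an argument are evaluated at $\omega_0$. The index $j$ is dropped when only one frequency is involved.

Let $S_m$ be the $m\times m$ lower shift matrix and $L_\omega=S_m(I-\omega S_m)^{-1}$. At a frequency with $d_j=2$, the same symbol denotes $L_\omega\oplus L_\omega$. These matrices are strictly lower triangular, they commute, and $\|L_\omega\|_F^2=d_jV(\omega)$. For $\omega,\omega'\in[-1,1]$,
\begin{gather}
L_{\omega'}-L_\omega=(\omega'-\omega)L_\omega L_{\omega'},\qquad
\|L_\omega\|\le\min\Big(m,\frac1{1-|\omega|}\Big)\le\frac2{\eta(\omega)},\label{res}\\
\frac m{16\eta(\omega)}\le V(\omega)\le\frac{2m}{\eta(\omega)},\qquad
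\Big|\sqrt{J(\omega)/J(\omega')}-1\Big|\le\frac{2|\omega'-\omega|}{\eta(\omega)}.\label{Vb}
\end{gather}
Here \eqref{res} and the upper bound on $V$ follow from the resolvent identity and geometric sums. For the lower bound on $V$, keep the terms with $i\le\lceil1/(4\eta(\omega))\rceil\le m/2$. They satisfy $m-i\ge m/2$ and $\omega^{2i-2}\ge1/2$. The last inequality follows by taking Frobenius norms in \eqref{res}. In particular, $J\eta^2\asymp\nu$. We put $L=L_{\omega_0}$.

For $j\in\cS$, fix an orthonormal basis of the range of $\Pi_j$. Stack the coordinates of $\lambda_j^{-1/2}(\Z_2,\dots,\Z_k)$ into $z_j\in\mathbb R^{N_j}$, and those of $\lambda_j^{-1/2}(\Y_1,\dots,\Y_m)$ into $x_j$. The $z_j$ are independent standard Gaussian vectors. By \eqref{rec}, $x_j=a_j+Lz_j$ with $a_j$ deterministic. Define
\begin{gather*}
\cI_j=E|x_j|^2=|a_j|^2+d_jV,\qquad u_j=z_j/|z_j|,\qquad y_j=x_j/|z_j|,\\
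w_j(\delta)=z_j-\delta x_j,\qquad X_j(\delta)=N_j\log\frac{|w_j(\delta)|}{|z_j|},\qquad \Lambda(\delta)=\sum_{j\in\cS}X_j(\delta).
\end{gather*}
Throughout, $\delta$ ranges over $[-1-\omega_0,1-\omega_0]$. We have $\sum_j\cI_j=\cI\ge J$ and $R_j(\omega_0+\delta)=\lambda_j|w_j(\delta)|^2$. At most two frequencies have $N_j=2$.

The direction $u$ is uniform on the sphere and independent of $|z|$. For symmetric $M$,
\[
E(Nu^\top Mu)=\tr M,\qquad \Var(Nu^\top Mu)=\frac{2N}{N+2}\Big(\tr M^2-\frac{(\tr M)^2}N\Big).
\]
Since $\tr L=\tr L^2=0$, this gives
\begin{equation}\label{sph}
E(N_ju_j^\top Lu_j)=0,\qquad \Var(N_ju_j^\top Lu_j)=J_j:=\frac{N_j}{N_j+2}d_jV,\qquad \sum_jJ_j=J.
\end{equation}
Finally, $E|z|^{-2q}=1/E(\chi^2_{N-2q})^q$, so Jensen's inequality gives
\begin{equation}\label{neg}
\big\||z|^{-2}\big\|_q\le(N-2q)^{-1},\qquad 1\le q<N/2 .
\end{equation}

\subsection{Proof of theoretical results}

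\begin{proof}[Proof of Proposition~\ref{prop}]
By the law of large numbers for a stable autoregression, $A=m^{-1}\sum_i\Z_{i+1}\Y_i^\top\to0$ and $\Gamma=m^{-1}\sum_i\Y_i\Y_i^\top\to\K_0/(1-\omega_0^2)$ in probability. Least squares with any positive definite weight $M$ has absolute error
\[
|\tr(MA)|/\tr(M\Gamma)\le\|A\|/\lambda_{\min}(\Gamma).
\]
So the iterates for $\omega$ are consistent, uniformly in the iteration number. Hence the residual covariance tends to $\K_0$ and $\sup|\bar f-f_0|\to0$, in probability. Since $\int f_0=\kappa_0(0)$, the stated limit follows. Finally, $\lambda_j=\sum_{t=0}^{p-1}\kappa_0(t)\cos(2\pi jt/p)$ gives
\[
2\pi f_0(2\pi j/p)=2\lambda_j-\kappa_0(0),
\]
and $f_0$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $j\in\cS$. Almost surely, $w_j(\delta)\ne0$ for all $\delta$. Indeed, the first coordinate of the equation $z_j=\delta x_j$ almost surely has at most one solution, and this solution satisfies the second coordinate with probability zero. For $j\notin\cS$, we have $R_j(\omega)=(\omega-\omega_0)^2\sum_{i\le m}|\Pi_j\Y_i|^2$. This either vanishes identically or forces $\tilde\omega=\omega_0$. In every case $\hat\cS=\cS$, and $\tilde\delta=\tilde\omega-\omega_0$ satisfies
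\begin{equation}\label{basic}
\Lambda(\tilde\delta)\le0 .
\end{equation}

\emph{Part (1).} Following the approach of \cite{ih}, we bound a fractional power of the likelihood ratio together with its variation. The two estimates needed are Lemmas~\ref{expm} and~\ref{der}, proved below. Define the following functions of $\delta$:
\begin{gather*}
\varrho=1+\frac{2|\delta|}\eta,\qquad v_j=\delta^2\Big(\frac1{\eta\varrho}+\frac{|a_j|^2}{N_j\varrho^2}\Big),\qquad g_0=\frac{rm\delta^2}{\eta+|\delta|},\\
g=\sum_jN_j\log(1+v_j),\qquad h=\sum_j\min(N_j,\delta^2\cI_j).
\end{gather*}
Since $\delta^2/(\eta\varrho)\le1$, we have $g\ge g_0/4$. If $|\delta|\ge\eta$, then $g_0\ge m|\delta|/2\ge|\delta|/(2\eta)$. Hence $\varrho\le C(1+g)$ for all $\delta$. By \eqref{Vb}, $\delta^2\cI_j\le2\varrho^2N_jv_j$. Therefore
\begin{equation}\label{comp}
h\le4\varrho^2g\le C(1+g)^3,\qquad 1+\delta^2\cI\le2\varrho^2e^g\le Ce^{2g}.
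\end{equation}

Let $W=e^{-\Lambda/40}$. Lemma~\ref{expm} and independence give $\|W\|_{10}\le Ce^{-cg}$. Lemma~\ref{der} and H\"older's inequality then give $E|\delta W'|\le C(\sqrt h+h)e^{-cg}$. Using \eqref{comp}, $g\ge g_0/4$ and $h\le\delta^2\cI$, we obtain
\begin{equation}\label{env}
EW(\delta)\le C\mathcal E(\delta),\qquad E|W'(\delta)|\le C\min(\sqrt\cI,1/|\delta|)\,\mathcal E(\delta),
\end{equation}
where $\mathcal E(\delta)=(1+\delta^2\cI)^{-c}e^{-cg_0(\delta)}$.

If $\tilde\delta\ge t$, then \eqref{basic} gives $1\le W(\tilde\delta)\le W(t)+\int_t^{1-\omega_0}|W'|$. The function $g_0$ increases with $|\delta|$, and
\[
\int_s^\infty\min(1,1/s')(1+s'^2)^{-c}\,ds'\le C(1+s^2)^{-c},\qquad s\ge0 .
\]
Taking expectations gives $P(\tilde\delta\ge t)\le C\mathcal E(t)$. The other tail is treated in the same way. This proves part~(1).

We record two consequences. First, $\Delta=\sqrt J\,\tilde\delta$ satisfies
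\begin{equation}\label{Delta}
P(|\Delta|\ge t)\le Ce^{-ct},
\end{equation}
because $g_0(t/\sqrt J)\asymp t^2/(1+t/\sqrt\nu)$ and $\nu\ge1$. Second, \eqref{env} and $W(0)=1$ give $E\sup_\delta W\le C$. This argument also applies when the sum defining $\Lambda$ is restricted to any subset of $\cS$. By \eqref{basic},
\[
-X_j(\tilde\delta)\le\sup_\delta\{-X_j(\delta)\},\qquad X_j(\tilde\delta)\le\sup_\delta\Big\{-\sum_{l\ne j}X_l(\delta)\Big\}.
\]
Using the subsets $\{j\}$ and $\cS\setminus\{j\}$, we conclude that
\begin{equation}\label{each}
E\exp\big(|X_j(\tilde\delta)|/40\big)\le C\qquad\text{for every }j\in\cS .
\end{equation}

\emph{Part (2).} We first expand $\Psi$. Let $F_M(w)=w^\top Mw/|w|^2$. Its gradient at a unit vector $u$ is $G_M(u)=(I-uu^\top)(M+M^\top)u$. For every $e\ne u$,
\begin{equation}\label{tay}
|F_M(u-e)-F_M(u)+\langle G_M(u),e\rangle|\le C\|M\||e|^2 .
\end{equation}
This follows from Taylor's theorem if $|e|\le1/2$, and from $|F_M|\le\|M\|$ otherwise. The identity $\Y_i-\omega^{i-1}\Y_1=\sum_{l<i}\omega^{i-1-l}(\Y_{l+1}-\omega\Y_l)$ shows that
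\[
\Psi(\omega_0+\delta)=\sum_jN_jF_{L'}(u_j-\delta y_j),\qquad L'=L_{\omega_0+\delta}.
\]

Let $|\delta|\le\eta/2$. By \eqref{res}, $\|L'\|\le4/\eta$ and $L'=L+\delta LL'=L+\delta L^2+\delta^2LL'L$. As $L$ and $L'$ commute,
\begin{align*}
|F_{L'}(u)-u^\top Lu-\delta u^\top L^2u|&\le4\delta^2|L^\top u||Lu|/\eta,\\
|G_{L'}(u)-G_L(u)|&\le4|\delta|(|Lu|+|L^\top u|)/\eta .
\end{align*}
Substituting these bounds and $y=a/|z|+Lu$ into \eqref{tay} gives
\begin{equation}\label{lin}
|\Psi(\omega_0+\delta)-\Psi(\omega_0)+\delta H|\le C\delta^2T/\eta,\qquad |\delta|\le\eta/2,
\end{equation}
where
\begin{align*}
H&=\sum_jN_j\Big\{|Lu_j|^2-2(u_j^\top Lu_j)^2+\frac{\langle G_L(u_j),a_j\rangle}{|z_j|}\Big\},\\
T&=\sum_jN_j\Big\{\frac{|a_j|^2}{|z_j|^2}+|Lu_j|^2+|L^\top u_j|^2\Big\}.
\end{align*}

Put $\cI^*=\sum_j(d_jV+N_j|a_j|^2/|z_j|^2)$, and condition on all the radii $|z_j|$. Then $T$ has mean at most $2\cI^*$. By \eqref{sph} and the oddness of $G_L$, the mean of $H$ is $\sum_j(d_jV-2J_j/N_j)=J$. For its variance, note that
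\begin{gather*}
\Var(N|Lu|^2)\le2\|L\|^2\|L\|_F^2,\qquad E\{N(u^\top Lu)^2\}^2\le\|L\|^2\|L\|_F^2,\\
E\langle G_L(u),a\rangle^2=E\{\langle u,(L+L^\top)a\rangle-2(u^\top Lu)\langle u,a\rangle\}^2\le C\|L\|^2|a|^2/N .
\end{gather*}
So the conditional variance of $H$ is at most $C\cI^*/\eta^2$.

For $\tau\ge1$ we have $P(\cI^*>\tau\cI)\le C/\tau$. To see this, use Markov's inequality and \eqref{neg} for the terms with $N_j\ge3$, and $P(2/\chi_2^2>\tau)\le1/\tau$ for the at most two others. Part~(1) and the inequalities of Markov and Chebyshev now show that, with probability at least $1-C\tau^{-c}$,
\begin{equation}\label{good}
\tilde\delta^2\cI\le\tau,\qquad T\le\tau^2\cI,\qquad |H-J|\le\tau\sqrt\cI/\eta .
\end{equation}

We next study the leading term. Let
\[
\Xi=\frac{\Psi(\omega_0)}{\sqrt J}=\frac1{\sqrt J}\sum_jN_ju_j^\top Lu_j,\qquad \Xi_0=\frac1{\sqrt J}\sum_jz_j^\top Lz_j .
\]
Each summand of $\Xi$ is the conditional expectation, given $u_j$, of the corresponding summand of $\Xi_0$. Also $\Var\Xi=1$ and $\Var\Xi_0=rV/J\le1+2/m$, so $E(\Xi-\Xi_0)^2\le2/m$. A centred Gaussian quadratic form has exponential tails on the scale of its standard deviation. By Jensen's inequality, $P(|\Xi|>t)\le Ce^{-ct}$ and $\|N_ju_j^\top Lu_j\|_3\le C\sqrt V$.

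Let $D$ be the Kolmogorov distance between the law of $\Xi$ and $\Phi$. The Berry--Esseen theorem gives $D\le Cr^{-1/2}$. On the other hand, $\Xi_0$ is a linear combination of independent centred $\chi^2_1$ variables, with coefficients bounded by $\|L\|/\sqrt J\le C\nu^{-1/2}$. Applying Berry--Esseen to $\Xi_0$ and Chebyshev's inequality to $\Xi-\Xi_0$ gives $D\le C(\nu^{-1/2}+m^{-1/3})$. Since $\max(r,m)\ge\sqrt{\nu/2}$, one of the two bounds yields
\begin{equation}\label{be}
D\le C\nu^{-1/6}.
\end{equation}

It remains to compare $\hat\omega$ with the leading term. Put $\theta=\sqrt{J/J(\tilde\omega)}$ and $b=1+\log\nu(\tilde\omega)$. Then
\[
\sqrt J(\hat\omega-\omega_0)=\Delta+\theta\big[\theta\Psi(\tilde\omega)/\sqrt J\big]_b .
\]
By \eqref{Vb} and the definition of $\eta$, both $|\theta-1|$ and $|\nu(\tilde\omega)/\nu-1|$ are at most $C|\Delta|/\sqrt\nu$. Hence \eqref{Delta} gives
\begin{equation}\label{crude}
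\|\sqrt J(\hat\omega-\omega_0)\|_4\le C(1+\log\nu).
\end{equation}
This proves part~(2) for bounded $\nu$, so assume that $\nu$ exceeds a large absolute constant.

Consider the event on which \eqref{good} holds with $\tau=\nu^{1/10}$, and $|\Xi|,|\Delta|\le\frac18\log\nu$. Its probability is at least $1-C\nu^{-c}$. On it, $|\tilde\delta|\le\eta/2$, $\theta=1+O(\nu^{-1/2}\log\nu)$ and $b\ge\log\nu$. By \eqref{lin} and \eqref{good},
\[
\big|\Psi(\tilde\omega)/\sqrt J-(\Xi-\Delta)\big|\le\frac{C\tau^3}{\eta\sqrt J}\le C\nu^{-1/5}.
\]
The truncation at $b$ is therefore inactive. Consequently, both $\sqrt J(\hat\omega-\omega_0)$ and $\sqrt{J(\tilde\omega)}(\hat\omega-\omega_0)$ equal $\Xi+O(\nu^{-1/5})$ on this event. With \eqref{be}, this gives the normal approximation. On the complement, use \eqref{crude}, $\|\Xi\|_4\le C$ and H\"older's inequality. We obtain $\|\sqrt J(\hat\omega-\omega_0)-\Xi\|_2\le C\nu^{-c}$. Since $E\Xi^2=1$, part~(2) follows.

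\emph{Part (3).} Write $\log(\hat\lambda_j/\lambda_j)=\epsilon_j+\xi_j$, where
\[
\epsilon_j=\log|z_j|^2-E\log|z_j|^2,\qquad \xi_j=2X_j(\tilde\delta)/N_j=2\log|u_j-\tilde\delta y_j| .
\]
Then $E\sum_jd_j\epsilon_j^2=\cR_2$. Put $\zeta_j=m\xi_j^2$. By \eqref{each}, $\|\zeta_j\|_2\le C/m$.

We need a second bound that improves with $r$. If $|\tilde\delta y_j|\le1/2$, then $|\xi_j|\le4|\tilde\delta y_j|$. So in all cases $\min(\zeta_j,1)\le CN_j\tilde\delta^2|y_j|^2$, and $\sum_j\min(\zeta_j,1)\le C\tilde\delta^2T$. Applying \eqref{good} with $\tau=r^{1/6}$ gives $r^{-1}\sum_jE\min(\zeta_j,1)\le Cr^{-c}$. Since $\zeta\le\min(\zeta,1)^{1/2}(1+\zeta)$, the Cauchy--Schwarz inequality gives a bound of the same form for $r^{-1}\sum_jE\zeta_j$. Thus
\[
E\sum_jd_j\xi_j^2\le C\frac rm\min(m^{-1},r^{-c})\le C(rk)^{-c}\cR_2 .
\]
Minkowski's inequality proves the bound on $E\cL_2$.

Let $(\epsilon_j')$ be an independent copy of $(\epsilon_j)$. The density of $\epsilon_j-\epsilon_j'$ is proportional to $\cosh(t/2)^{-N_j}$. It therefore lies between $c\sqrt m\,e^{-Cm\min(t^2,|t|)}$ and $C\sqrt m\,e^{-cm\min(t^2,|t|)}$. These variables are independent and number between $r/2$ and $r$. Integrating the tails gives
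\begin{equation}\label{max}
E\max_j|\epsilon_j-\epsilon_j'|\asymp\cR_\infty .
\end{equation}
By Jensen's inequality, $E\max_j|\epsilon_j|\le C\cR_\infty$. By \eqref{each}, $E\max_j|\xi_j|\le C\log(2r)/m$. This proves the bound on $E\cL_\infty$.

Finally, for $k\ge C$, the density bound and \eqref{each} give $Ee^{4|\epsilon_j|}+Ee^{4|\xi_j|}\le C$. Hence
\[
E|\hat\lambda_j/\lambda_j-1|\le\|\epsilon_j+\xi_j\|_2\,\|e^{|\epsilon_j+\xi_j|}\|_2\le C/\sqrt k .
\]
The last assertion follows from \eqref{spec}, since $p^{-1}\sum_jd_j\lambda_j=\kappa_0(0)$ and $\hat\lambda_j=0$ outside $\cS$.
\end{proof}

The exponential moment used in part~(1) comes from an exact identity. For $b=0$ it reduces to the beta integral for Carlson's $R$-function \cite{carlson}. Its proof uses the usual Laplace transform method for ratios of quadratic forms; see \cite{bk}.

\begin{lemma}\label{id}
Let $z\sim N(0,I_N)$, $b\in\mathbb R^N$, $\det B=1$ and $0<s<N/2$. Let $\beta\sim\mathrm{Beta}(s,N/2-s)$ be independent of $z$, and put
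\[
M_\beta=(1-\beta)I+\beta BB^\top,\qquad D_\beta=\det M_\beta,\qquad Q_\beta=\beta\,b^\top M_\beta^{-1}b .
\]
Then, for every measurable $\varphi\ge0$,
\[
E\big[\varphi(|z|^2)|Bz-b|^{-2s}\big]=E\big[D_\beta^{-1/2}e^{-Q_\beta/2}\varphi(|z|^2+Q_\beta)|z|^{-2s}\big].
\]
\end{lemma}

\begin{proof}
Each side is the integral of $\varphi$ against a measure on $[0,\infty)$. The measure on the right is finite, since $D_\beta\ge1$ by concavity of $\log\det$. It therefore suffices to compare Laplace transforms, that is, to take $\varphi(t)=e^{-(\gamma-1)t/2}$ with $\gamma\ge1$. Insert
\[
|w|^{-2s}=\frac{(\gamma/2)^s}{\Gamma(s)}\int_0^\infty t^{s-1}e^{-\gamma t|w|^2/2}\,dt
\]
and integrate over $z$. The left side becomes
\[
\frac{2^{-s}\gamma^{s-N/2}}{\Gamma(s)}\int_0^\infty \frac{t^{s-1}}{\det(I+tBB^\top)^{1/2}}\exp\Big(-\frac{\gamma t}2\,b^\top(I+tBB^\top)^{-1}b\Big)dt .
\]
The substitution $t=\beta/(1-\beta)$ turns this into $c_\gamma E[D_\beta^{-1/2}e^{-\gamma Q_\beta/2}]$, where $c_\gamma$ does not depend on $B$ or $b$. Taking $B=I$ and $b=0$ shows that $c_\gamma=E[\varphi(|z|^2)|z|^{-2s}]$. By independence, the product equals the right side.
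\end{proof}

\begin{lemma}\label{expm}
We have $Ee^{-X_j(\delta)/4}\le C_j(1+v_j)^{-cN_j}$, where $C_j=1$ if $N_j\ge3$, and $C_j=C$ if $N_j=2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{id} with $s=N/8$, $B=I-\delta L$, $b=\delta a$ and $\varphi(t)=t^s$. This gives
\[
Ee^{-X/4}=E\big[D_\beta^{-1/2}e^{-Q_\beta/2}(1+Q_\beta/|z|^2)^s\big].
\]
Let $N\ge3$ and $q=\max(s,1)$, so that $s/(N-2q)\le3/8$. For fixed $Q\ge0$, Minkowski's inequality and \eqref{neg} give
\[
E(1+Q/|z|^2)^s\le\Big(1+\frac Q{N-2q}\Big)^s\le e^{3Q/8}.
\]
For $N=2$, the left side is at most $1+Q^{1/4}E|z|^{-1/2}\le Ce^{3Q/8}$. Hence $Ee^{-X/4}\le C_jE[D_\beta^{-1/2}e^{-Q_\beta/8}]$.

Put $\mu=\min(\beta,1-\beta)$. Since $\|M_\beta\|\le\varrho^2$, we have $Q_\beta\ge\mu\delta^2|a|^2/\varrho^2$. The function $\log D_\beta$ is concave in $\beta$ and vanishes at $0$ and $1$, so $\log D_\beta\ge2\mu\log D_{1/2}$. Further,
\[
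M_{1/2}=(I-\tfrac\delta2L)(I-\tfrac\delta2L)^\top+\tfrac{\delta^2}4LL^\top .
\]
By \eqref{res}, $(I-\frac\delta2L)^{-1}L=\bar L:=L_{\omega_0+\delta/2}$. Thus $D_{1/2}=\det(I+\delta^2\bar L\bar L^\top/4)$. Both $\omega_0$ and $\omega_0+\delta$ lie in $[-1,1]$, so $1-|\omega_0+\delta/2|\ge|\delta|/2$ and $\delta^2\|\bar L\|^2/4\le1$. Using $\log(1+t)\ge t/2$ on $[0,1]$ and \eqref{Vb},
\[
\log D_{1/2}\ge\frac{\delta^2}8\|\bar L\|_F^2\ge\frac{N\delta^2}{128\,\eta\varrho}.
\]
Altogether, $Ee^{-X/4}\le C_jEe^{-\mu Nv/128}$.

It remains to show that $Ee^{-t\mu}\le(1+2t/N)^{-cN}$ for $t\ge0$. Let $G$ be an independent gamma variable with shape $N/2$ and unit scale. Then $\beta G$ and $(1-\beta)G$ are gamma with shapes $N/8$ and $3N/8$. Jensen's inequality in $G$ gives
\[
Ee^{-t\mu}\le Ee^{-2t\beta G/N}+Ee^{-2t(1-\beta)G/N}\le2(1+2t/N)^{-N/8}.
\]
For $t\ge255$ we have $(1+2t/N)^{N/16}\ge(1+t)^{1/8}\ge2$. So $Ee^{-t\mu}\le(1+2t/N)^{-N/16}\le1/2$. For $t\le255$, Jensen's inequality gives
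\[
Ee^{-t\mu}\le(Ee^{-255\mu})^{t/255}\le2^{-t/255}\le(1+2t/N)^{-cN}.
\]
Take $t=Nv/128$ and use $\log(1+v/64)\ge\frac1{64}\log(1+v)$.
\end{proof}

\begin{lemma}\label{der}
We have $\|\delta\Lambda'(\delta)\|_{10/9}\le C(\sqrt h+h)$.
\end{lemma}

\begin{proof}
The map $z\mapsto w=(I-\delta L)z-\delta a$ preserves volume. Among sets of a given volume, a centred ball has the largest standard Gaussian measure. Hence $P(|w|\le t)\le P(|z|\le t)$, and
\[
\big\||w|^{-1}\big\|_q\le\big\||z|^{-1}\big\|_q\le CN^{-1/2}
\]
for $q=3/2$ if $N\ge2$, and for $q=5/2$ if $N\ge3$. Gaussian moment bounds give $\||z|\|_{20}\le C\sqrt N$ and $\||x_j|\|_{20}\le C\sqrt{\cI_j}$. Note that $X'=-N\langle x,w\rangle/|w|^2$. We divide the frequencies into three groups.

If $\delta^2\cI_j>N_j$, use $\delta x=z-w$ to get $|\delta X'|\le N(1+|z|/|w|)$. By H\"older's inequality, its $L^{10/9}$ norm is at most $CN_j$. These terms contribute at most $Ch$.

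If $\delta^2\cI_j\le N_j=2$, then $|\delta X'|\le2|\delta||x|/|w|$, whose norm is at most $C|\delta|\sqrt{\cI_j}\le C\sqrt h$. There are at most two such terms.

For the remaining frequencies, $N_j\ge3$ and $\delta^2\cI_j\le N_j$. The identity $\big|w/|w|^2-z/|z|^2\big|=|w-z|/(|w||z|)$ gives
\[
\Big|\delta X'+\delta N\frac{\langle x,z\rangle}{|z|^2}\Big|\le\frac{N\delta^2|x|^2}{|w||z|}.
\]
H\"older's inequality with exponents $10$, $5/2$ and $5/2$ bounds the norm of the right side by $C\delta^2\cI_j$. These remainders sum to at most $Ch$. The variables
\[
N\frac{\langle x,z\rangle}{|z|^2}=N\frac{\langle a,u\rangle}{|z|}+Nu^\top Lu
\]
are independent across frequencies and centred. Their variances are $N_j|a_j|^2/(N_j-2)+J_j\le3\cI_j$. So $\delta$ times their sum has $L^2$ norm at most $\sqrt{3h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{Part (1).} We use the van Trees inequality \cite{gl}. Suppose that densities are absolutely continuous in $\omega$, with centred score and Fisher information $F(\omega)$. Suppose that a prior density $\psi$ on $U$ is absolutely continuous and vanishes at the endpoints. Then every estimator has Bayes mean squared error at least $(\int F\psi+\int\psi'^2/\psi)^{-1}$. The squared cosine prior has $\int\psi'^2/\psi=4\pi^2/|U|^2$.

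Give the $\log\lambda_j$, $j\in\cS$, independent $N(0,A)$ priors and integrate them out. At frequency $j$, let $e=e(\omega)\in\mathbb R^N$ collect the coordinates of the residuals $\Pi_j(\Y_{i+1}-\omega\Y_i)$. It is a linear function of the data with unit Jacobian. Since $\Y_1=0$, we have $\partial_\omega e=-L_\omega e$.

The density of the data at this frequency is a constant times $|e|^{-N}f(\log|e|^2)$, where $f$ is the convolution of the $N(0,A)$ density with the law of $\log\chi^2_N$. With $u=e/|e|$, the score is
\[
\big\{N-2(f'/f)(\log|e|^2)\big\}\,u^\top L_\omega u .
\]
The two factors are independent and the second is centred. Also $\int f'=0$, and $\int f'^2/f\le1/A$ because convolution does not increase Fisher information. By \eqref{sph} and $N\ge2$, we get $F(\omega)\le(1+1/A)J(\omega)$.

Letting $A\to\infty$, the minimax quantity in the theorem is at least
\[
\frac{\inf_UJ}{\sup_UJ+4\pi^2/|U|^2}.
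\]
We may assume that $\nu(\omega_*)$ is large. By \eqref{Vb}, $J(\omega)/J(\omega_*)=1+O(\nu(\omega_*)^{-1/3})$ on $U$, and $J(\omega_*)|U|^2\ge c\,\nu(\omega_*)^{1/3}$. This proves part~(1).

\emph{Part (2).} With $\omega_0$ and $\Y_1$ known, the data are equivalent to the directions $u_j$ and the variables
\[
\log(R_j(\omega_0)/\gamma_j)=\log\lambda_j+\epsilon_j,\qquad j\in\cS .
\]
The directions are independent of these variables and their law is free of the parameters. We may therefore condition on them. What remains is a location problem, to which we apply the classical averaging argument (see \cite[Chapter~5]{lc}).

Let $\ell$ be either loss, viewed as a function of the vector of logarithmic errors. Average the risk of any estimator over $(\log\lambda_j)\in[-A,A]^{\cS}$, and change variables from the parameter to the observation. Keep only $\max_j|\epsilon_j|\le M$ and observations in $[-A+M,A-M]^{\cS}$. The average is at least
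\[
(1-M/A)^{|\cS|}\,P\big(\max_j|\epsilon_j|\le M\big)\inf_{t\in\mathbb R^{\cS}}E\ell(t+\epsilon^M),
\]
where $\epsilon^M$ is $\epsilon$ conditioned on $\max_j|\epsilon_j|\le M$. For $\cL_2$, the infimum is $\sum_jd_j\Var\epsilon_j^M$. For $\cL_\infty$, the triangle inequality bounds it below by $\frac12E\max_j|\epsilon_j^M-\tilde\epsilon_j^M|$, where $\tilde\epsilon^M$ is an independent copy. Let $A\to\infty$ and then $M\to\infty$. The first bound tends to $\cR_2$, and the limit of the second is at least $c\cR_\infty$ by \eqref{max}.
\end{proof}

\end{document}
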